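# A Square-Root Law for Exact Nearest Neighbors and KNN-Shapley without Relative Contrast

Claude

*Autonomous unpublished manuscript*

## Abstract

KNN-Shapley is among the few data valuation methods with a closed form. Its cost lies in comparing every validation point with all $N$ training points. Wang and Jia (2023) found a flaw in the "relative contrast" argument used to justify faster neighbor search. Their corrected bound is useful only when consecutive neighbors are separated by a gap.

In this note, we show that no gap is needed. We prove that among any $N$ separated points, in any dimension, a query with a smooth distribution has at most about $\sqrt N$ near ties for its nearest neighbor. Consequently, for training sets of doubling dimension $o(\log N)$, polynomial spread and **arbitrary ambient dimension**, a linear-size tree finds the **exact** nearest neighbor of a noisy validation point with $N^{1/2+o(1)}$ distance evaluations. All KNN-Shapley values can be estimated to any constant $\ell_1$ error with $N^{3/2+o(1)}$ evaluations. Both exponents are optimal among algorithms that access validation points through linear measurements, even with unlimited preprocessing.

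## 1 Introduction

Data Shapley (Ghorbani and Zou, 2019) divides a model's validation performance among its training points. For $K$-nearest neighbor (KNN) models, Jia et al. (2019) found a closed form, known as KNN-SV, and Wang and Jia (2023) derived one for a more faithful soft-label utility. Later work covers thresholded and weighted neighbors (Wang et al., 2023; Wang et al., 2024; Lyu and Peng, 2026). Each of these exact algorithms spends at least linear time on every validation point.

Jia et al. (2019) proposed to retrieve only the nearest few neighbors, by locality-sensitive hashing (LSH). Their analysis used the relative contrast of He et al. (2012). Wang and Jia (2023) pointed out that the underlying argument is vacuous, and replaced it with a bound involving two consecutive neighbor distances. That bound becomes trivial even for equally spaced points on a segment. This leaves a basic question: **what does it cost to find exact neighbors when no contrast is assumed?**

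Low intrinsic dimension alone does not answer it.

- Bounded doubling dimension gives fast *approximate* search (Krauthgamer and Lee, 2004; Har-Peled and Mendel, 2006). KNN-SV depends on ranks, and an approximate neighbor can have rank $\Omega(N)$.
- Guarantees for exact search assume that balls around the query grow slowly (Karger and Ruhl, 2002; Beygelzimer et al., 2006), or that the query is exchangeable with the data (Clarkson, 1999). The second assumption excludes shifted or adversarial training data, which data valuation is meant to assess.
- Other bounds grow with the number of nearly tied neighbors (Arthur and Oudot, 2010; Dasgupta and Sinha, 2013), or use space exponential in the ambient dimension (Meiser, 1993).
- The closest noise models assume a linear subspace and a gap in the noiseless distances, although they also allow noisy training data (Abdullah et al., 2014; Kannan et al., 2026).

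We take the training set to be arbitrary and the validation point to have a smooth law, as in smoothed analysis (Spielman and Teng, 2004). Section 3 proves a dimension-free bound on near ties. Section 4 deduces that exact search costs about $\sqrt{N\Lambda}$, where $\Lambda$ is a local packing number of the training set, and applies this to KNN-SV. Section 5 proves matching lower bounds across the range of $\Lambda$.

## 2 Background of KNN-SV and Neighbor Search

**Data Valuation for KNN.** Let $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$ be distinct training features, with $N\ge2$. A utility $v(S;z)\in[0,1]$ for a validation point $z=(q,y_{\rm test})$ is *$K$-local* if it depends on $S$ only through the $\min(K,|S|)$ points of $S$ nearest to $q$. The soft-label utility is the fraction of these points with label $y_{\rm test}$. It equals $1/C$ for $S=\emptyset$, where $C$ is the number of classes.

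The Shapley value $\phi_i(z)$ is the expected change in utility when point $i$ arrives, in a uniformly random order of arrival. We write $\phi$ for the average of the vectors $\phi(z)$ over the validation set. Logarithms are natural unless a base is shown.

**Theorem 1** (Wang and Jia, 2023). *For the soft-label utility, $\phi(z)$ can be computed in $O(N\log N)$ time from the distances to $q$. For $K=1$, the point of rank $r$ has value*
$$\frac{a_r}{r}-\sum_{l=r+1}^N\frac{a_l}{l(l-1)}-\frac1{CN},\tag{1}$$
*where $a_l$ indicates that the point of rank $l$ has label $y_{\rm test}$. Moreover, LSH finds the $K$ nearest neighbors after checking $\widetilde O(KN^c)$ candidates per validation point. Here $c$ is the maximum over validation points of $\log p_1/\log p_2$, and $p_1,p_2$ are the collision probabilities of the $K$th and $(K+1)$th neighbors.*

For equally spaced points on a unit segment and a Gaussian query in the plane, the ratio of those two distances tends to $1$, and so does $c$.

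**Smooth Validation Points.** A random $q\in\mathbb R^d$ is *$\sigma$-smooth* if it has a positive density $p$ such that $\log p(x)+\|x\|^2/(2\sigma^2)$ is convex. One example is $q=u+\sigma g$, where $g\sim\mathcal N(0,I_d)$ and $u$ is arbitrary and independent of $g$. Another is any density for which $\nabla\log p$ is $\sigma^{-2}$-Lipschitz.

**Geometry of the Training Set.** The *spread* of a finite set is its diameter divided by its smallest pairwise distance. Put $L=2+\log_2\operatorname{spread}(X)$, and define the *local packing number*
$$\Lambda(T)=\max\{|Y|:Y\subseteq X,\ \operatorname{spread}(Y)\le T\}.$$
The set $X$ has *doubling dimension* at most $k$ if every ball in $X$ is covered by $2^k$ balls of half its radius. In that case, repeated halving gives $\Lambda(T)\le(4T)^k$. From now on, $\widetilde O$ hides powers of $\log N$ and $L$.

## 3 A Square-Root Law for Near Ties

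Ranking by distance to $q$ is the same as ranking by the scores $\langle x_i,q\rangle-\|x_i\|^2/2$. Our main inequality allows arbitrary offsets.

**Theorem 2.** *Let $x_1,\dots,x_n\in\mathbb R^d$ have pairwise distances at least $\eta$, where $n\le N$. Let $f_i(q)=\langle x_i,q\rangle+b_i$ with arbitrary real $b_i$, and let $q$ be $\sigma$-smooth. For $t\ge0$ and an integer $K\ge1$, put*
$$p_i=\Pr\big[\text{fewer than $K$ indices $j$ satisfy } f_j(q)>f_i(q)+t\big].$$
*Then*
$$\sum_i p_i^2\le16K\exp\Big(\frac{16t\sqrt{\log N}}{\sigma\eta}\Big),\qquad\text{and hence}\qquad\sum_ip_i\le4\sqrt{Kn}\,\exp\Big(\frac{8t\sqrt{\log N}}{\sigma\eta}\Big).$$

Thus, in expectation, at most $N^{1/2+o(1)}$ scores lie within $o(\sigma\eta\sqrt{\log N})$ of the best. Neither the dimension nor the diameter appears. Isolation lemmas (Beier and Vöcking, 2006) concern much smaller gaps, at which the winner is typically unique.

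The square root is attained on the line. Take $x_i=i$, $b_i=-i^2/(2N)$ and $q\sim\mathcal N(0,1)$. Then every $i$ with $|i-Nq|\le\sqrt{2N}$ scores within $1$ of the best.

The proof uses two independent queries. If they share a near-optimal point, their difference is almost orthogonal to every difference of points that are near-optimal at their midpoint. The probability of this is roughly the reciprocal of the number of such points.

## 4 Tree-based Computation of KNN-SV

### 4.1 Finding the Exact $K$ Nearest Neighbors

We use a cover tree (Beygelzimer et al., 2006). Each training point $x$ has an integer level $j(x)$, except for the root, which has level $+\infty$. With $X_j=\{x:j(x)\ge j\}$, the tree satisfies:

- **Separation.** Distinct points of $X_j$ are more than $2^j$ apart.
- **Covering.** A point of finite level $j$ has a parent in $X_{j+1}$ within distance $2^{j+1}$.

Children are listed in nonincreasing order of level.

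Gaussian noise has length about $\sigma\sqrt d$, but only its components along differences of training points affect the ranking. The following definition lets us exploit this. Call $q$ *$(K,\rho)$-regular* if some $u\in\mathbb R^d$ has at least $K$ training points within distance $\rho$, and
$$|\langle q-u,x-x'\rangle|\le\rho\|x-x'\|\qquad\text{for all }x,x'\in X.\tag{2}$$
For $q=u+\sigma g$, condition (2) fails with probability at most $N^2e^{-\rho^2/(2\sigma^2)}$, whatever $d$ is. The algorithm needs $\rho$ but not $u$. It is a best-first search in the manner of Hjaltason and Samet (1999).

> **Algorithm 1: Exact neighbor search**
>
> **Input:** $q$, $K$, $\rho$.
>
> Write $c(x)=\frac12\|q-x\|^2$ and $b(r)=4\rho r+r^2/2$. The key of a non-root point is $\kappa(x)=c(\operatorname{parent}(x))-b(2^{j(x)+2})$.
>
> 1. Evaluate $c$ at the root, and put its first child in a priority queue.
> 2. Let $\tau$ be the $K$th smallest value evaluated so far, or $\infty$ if there are fewer than $K$.
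> 3. If the queue is empty or its smallest key exceeds $\tau$, return the $K$ best evaluated points.
> 4. Otherwise, remove a point $x$ of smallest key and evaluate $c(x)$. Insert its first child and its next sibling, if they exist. Go to step 2.

**Theorem 3.** *For every $X$, the tree occupies $O(N)$ words besides the data and can be built with $O(NL\Lambda(12))$ distance evaluations. Algorithm 1 returns the exact $K$ nearest neighbors of every $(K,\rho)$-regular query. If $q$ is $\sigma$-smooth, then for every $T\ge68$ the number $V$ of evaluations satisfies*
$$\mathbb E\big[V\cdot\mathbf 1\{q\text{ is $(K,\rho)$-regular}\}\big]\le1+4\sqrt{K\,\Lambda(T)\,N L}\;\exp\Big(\frac{640\rho\sqrt{\log N}}{\sigma T}\Big).$$
*The query time is $O(V(d+\log N))$.*

The tree does not depend on the query distribution, and $T$ appears only in the analysis.

The ordinary search, which prunes by the triangle inequality, needs no parameter and is exact on every query. The proof shows that it obeys the same bound, with the indicator replaced by that of the event that the $K$th neighbor of $q$ is within distance $\rho$.

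**Corollary 4.** *Let $X$ have doubling dimension at most $k$, where $1\le k\le\log N$. Let $q=u+\sigma g$, where $u$ has $K$ training points within distance $\rho=a\sigma\sqrt{\log N}$ and $a\ge3$. Then Algorithm 1 is exact with probability at least $1-N^{-2}$, and for an absolute constant $C_0$,*
$$\mathbb EV\le\Big(\frac{C_0\,a\log N}{k}\Big)^{k/2}\sqrt{KNL}.$$

For constant $a$ and $K$ and polynomial spread, this is $\widetilde O(\sqrt N)$ when $k$ is fixed. It remains $N^{1/2+o(1)}$ throughout the range $k=o(\log N)$.

### 4.2 Approximating KNN-SV in $\ell_1$

Theorem 3 can replace LSH in the truncated approximation of Wang and Jia (2023). That approximation has an $\ell_\infty$ guarantee, however, and the discarded values can have total size of order $\log N$. We can instead control the total error over all training points. The method is permutation sampling (Ghorbani and Zou, 2019; Jia et al., 2019), implemented without reading the whole permutation.

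**Theorem 5.** *Consider any $K$-local utility and any number of validation points, each with a $\sigma$-smooth feature vector. Let $0<\varepsilon<1$ and $T\ge68$, and let $\mathcal E$ be the event that all these vectors are $(N,\rho)$-regular. There is a randomized estimator $\widehat\phi$ such that, for every validation set in $\mathcal E$,*
$$\mathbb E\widehat\phi=\phi,\qquad\mathbb E\|\widehat\phi-\phi\|_1\le\varepsilon.$$
*Its total number $V$ of distance evaluations, including preprocessing, satisfies*
$$\mathbb E[V\mathbf 1_{\mathcal E}]=\widetilde O\Big(\frac{K^2}{\varepsilon^2}\,N^{3/2}\sqrt{\Lambda(T)}\,\exp\Big(\frac{640\rho\sqrt{\log N}}{\sigma T}\Big)\Big).$$
*It uses $\widetilde O(K^2N/\varepsilon^2)$ utility evaluations in expectation.*

Take $\rho=O(\sigma\sqrt{\log N})$, doubling dimension $o(\log N)$, polynomial spread, and constant $K$ and $\varepsilon$. The cost is then $N^{3/2+o(1)}$, compared with $N\cdot N_{\rm test}$ for the closed form. The theorem covers soft-label, hard-label and weighted KNN, as well as regression with a bounded loss.

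## 5 Extension: Matching Lower Bounds

A *linear measurement* of $q$ returns the exact value of $\langle w,q\rangle$ for a vector $w$ chosen adaptively by the algorithm. When there are several validation points, each measurement concerns one of them. The algorithm knows the training set and the query distribution, and all other computation is free. This model includes Algorithm 1, which uses only differences of squared distances, and the LSH scheme of Theorem 1.¹

**Theorem 6.** *Let $N=MB\to\infty$, where $B\ge1$ and $M\ge\log^4N$ are integers. There is a set of $N$ points in $\mathbb R^{N+1}$, with spread $O(N)$ and $\Lambda(T)\le3BT$ for all $T\ge1$, for which the following hold.*

1. *For $q\sim\mathcal N(0,I)$, every algorithm making $o(\sqrt{NB}/\log^3N)$ measurements finds the nearest neighbor with probability $o(1)$.*
2. *Give the training points independent uniform binary labels. Take $\lceil N/\log^2N\rceil$ independent validation points from $\mathcal N(0,I)$, all with label $1$. For soft-label KNN-SV with $K=1$ and large $N$, every algorithm making at most $N^{3/2}\sqrt B/\log^7N$ measurements has $\mathbb E\|\widehat\phi-\phi\|_1\ge1/100$.*

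These queries are $1$-smooth, and with high probability they are all $(N,\log N)$-regular. Theorems 3 and 5, with $T=\log^2N$, therefore match both bounds up to logarithmic factors. For $B=1$ the training set is bi-Lipschitz to a subset of a line, so the exponents $1/2$ and $3/2$ are already necessary at constant doubling dimension.

Smoothness cannot be dropped. Appendix A.4 gives a set of constant doubling dimension on which nearly linear work is needed if the noise misses just two coordinates.

¹ Supplying $\|q\|$, so that actual distances can be evaluated, does not help once the instance is padded with unused coordinates. Given the norm, adaptive orthonormal measurements are distributed as the leading coordinates of a uniform point on a sphere. Any fixed number of these approach independent Gaussians in total variation as $d\to\infty$.

## 6 Conclusion

With smooth validation points, a local packing number can replace relative contrast in the analysis of exact neighbor search. The resulting costs are about $\sqrt{N\Lambda}$ per query and $N^{3/2}\sqrt\Lambda$ for the whole KNN-SV vector. Both are optimal in the measurement model.

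These results are asymptotic, and the constants are not optimized. The lower bounds need large ambient dimension, since $d$ measurements determine a query. We do not claim that the dependence on $K$, $L$, $\varepsilon$ or $\rho/\sigma$ is optimal.

## A Proofs

### A.1 Proof for Theorem 2

We use two published inequalities.

- **Functional Santaló inequality** (Ball, 1986; Artstein-Avidan et al., 2004). If $F,G:\mathbb R^d\to\mathbb R\cup\{\infty\}$ are even and measurable, and $F(y)+G(z)\ge\langle y,z\rangle$ for all $y,z$, then $\int e^{-F}\int e^{-G}\le(2\pi)^d$.
- **Gaussian correlation inequality** (Royen, 2014). For a centered Gaussian measure $\gamma$ and closed origin-symmetric convex sets $P,P'$, we have $\gamma(P\cap P')\ge\gamma(P)\gamma(P')$.

The first lemma is a form of the link between small-ball probabilities and metric entropy (Kuelbs and Li, 1993). We need the power of $|A|$ to be exactly $-1$. The integral $W$ in its proof is the Wills functional (see Vitale, 1996).

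**Lemma 7.** *Let $A\subset\mathbb R^d$ be a nonempty set of at most $N$ points with pairwise distances at least $1$. For $s\ge0$ and $g\sim\mathcal N(0,I_d)$,*
$$\Pr\big[|\langle x-x',g\rangle|\le s\text{ for all }x,x'\in A\big]\le\frac{2}{|A|}\,e^{s\sqrt{8\log N}}.$$

*Proof.* Let $P$ be the set of $g$ satisfying these inequalities. Put $\beta=\sqrt{8\log N}$ and $E=\beta(A-A)$. Define
$$F(y)=\tfrac12\operatorname{dist}(y,E)^2+\beta s,\qquad G(z)=\begin{cases}\frac12\|z\|^2&z\in P,\\ \infty&z\notin P.\end{cases}$$
Both functions are even. For $z\in P$ and $w\in E$,
$$\langle y,z\rangle\le\langle y-w,z\rangle+\beta s\le\tfrac12\|y-w\|^2+\tfrac12\|z\|^2+\beta s.$$
The Santaló inequality therefore gives $\Pr[g\in P]\le e^{\beta s}/W$, where
$$W=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(y,E)^2/2}\,dy.$$

Fix $x_0\in A$. Replacing $E$ by its subset $E_0=\beta(A-x_0)$ can only decrease $W$. Splitting the resulting integral over the Voronoi cells of $E_0$ gives
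$$W\ge\sum_{w\in E_0}\Pr[w+g\text{ lies in the cell of }w].$$
Each bisector is at distance at least $\beta/2$ from $w$, so it is crossed with probability at most $\frac12e^{-\beta^2/8}=1/(2N)$. Hence $W\ge|A|/2$. ∎

**Case 1: $K=1$.** Let $A(q)=\{i:f_i(q)\ge\max_jf_j(q)-t\}$. Take an independent copy $q'$ of $q$, and put $m=(q+q')/2$ and $z=(q-q')/2$. Then
$$\sum_ip_i^2=\mathbb E|A(q)\cap A(q')|.$$

Suppose $i\in A(q)\cap A(q')$. For every $j$ and both signs,
$$f_j(m)-f_i(m)\pm\langle x_j-x_i,z\rangle\le t.$$
Averaging over the signs shows that $i\in A(m)$. If also $j\in A(m)$, then $f_j(m)-f_i(m)\ge-t$, and so $|\langle x_j-x_i,z\rangle|\le2t$. Thus $z$ lies in the symmetric convex set
$$P_m=\{z:|\langle x_j-x_{j'},z\rangle|\le4t\text{ for all }j,j'\in A(m)\}.$$
We have proved
$$|A(q)\cap A(q')|\le|A(m)|\cdot\mathbf 1\{z\in P_m\}.\tag{3}$$

Given $m$, the density of $z$ is proportional to $p(m+z)p(m-z)$. By smoothness this equals $h(z)e^{-\|z\|^2/\sigma^2}$ with $h$ even and log-convex. Let $\gamma=\mathcal N(0,\sigma^2I/2)$. Every set $\{h\le a\}$ is symmetric and convex, so the correlation inequality gives
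$$\gamma(P_m\cap\{h>a\})\le\gamma(P_m)\,\gamma(h>a).$$
Integrating over $a>0$ yields $\Pr[z\in P_m\mid m]\le\gamma(P_m)$.

Apply Lemma 7 to $\{x_j/\eta:j\in A(m)\}$ with $s=4\sqrt2\,t/(\sigma\eta)$. This gives
$$\gamma(P_m)\le\frac2{|A(m)|}\exp\Big(\frac{16t\sqrt{\log N}}{\sigma\eta}\Big).$$
Together with (3), this proves the first inequality for $K=1$, with leading constant $2$.

**Case 2: $K>1$.** We use random sampling as in Clarkson and Shor (1989). Assign the indices independently and uniformly to $K$ classes. For a fixed assignment, let $\widetilde p_i$ be the probability that $i$ scores within $t$ of the best index in its class.

Fix $q$, and suppose at most $K-1$ indices beat $i$ by more than $t$. They all avoid its class with probability at least $(1-1/K)^{K-1}\ge1/e$. Hence $p_i\le e\,\mathbb E\widetilde p_i$. Jensen's inequality and Case 1, applied in each class, give
$$\sum_ip_i^2\le e^2\,\mathbb E\sum_i\widetilde p_i^{\,2}\le2e^2K\exp\Big(\frac{16t\sqrt{\log N}}{\sigma\eta}\Big).$$
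Since $2e^2<16$, the first inequality follows. The second follows by Cauchy–Schwarz. ∎

### A.2 Proof for Theorem 3 and Corollary 4

**Construction.** We recall the standard insertion procedure in order to express its cost through $\Lambda$. To insert $x$, find the smallest integer $i$ with $\operatorname{dist}(x,X_i)\le2^i$. Give $x$ level $i-1$ and a parent witnessing this inequality. Both tree properties are preserved.

To find this integer, compute $Y_i=\{y\in X_i:\|x-y\|\le2^{i+1}\}$ for decreasing $i$. Start at the scale of the diameter, where $X_i$ contains only the root, and stop when $Y_i$ is empty. This takes $O(L)$ steps. Each point of $Y_i$ belongs to $Y_{i+1}$ or is a level-$i$ child of one of its points. Such children lie within $6\cdot2^i$ of $x$ and are $2^i$-separated, so there are at most $\Lambda(12)$ of them.

**Consequences of regularity.** Let $q$ be regular with witness $u$, and let $c_K$ be the $K$th smallest value of $c$ on $X$. By (2), for $x,y\in X$,
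$$\big|c(y)-c(x)-\tfrac12(\|u-y\|^2-\|u-x\|^2)\big|\le\rho\|x-y\|.\tag{4}$$
The triangle inequality then gives
$$c(y)\le c(x)+\|x-y\|\,(\|u-x\|+\rho)+\tfrac12\|x-y\|^2.\tag{5}$$
We also have, for $\theta\ge0$,
$$c(x)\le c_K+\theta\quad\Longrightarrow\quad\|u-x\|\le3\rho+\sqrt{2\theta}.\tag{6}$$
Indeed, among any $K$ training points within $\rho$ of $u$, some $x_0$ has $c(x_0)\ge c_K$. With $a=\|u-x\|$, inequality (4) for $x$ and $x_0$ gives $(a^2-\rho^2)/2\le\theta+\rho(a+\rho)$. Thus $(a-\rho)^2\le4\rho^2+2\theta$, which implies (6).

**Correctness.** Call $x^*$ a *target* if $c(x^*)\le c_K$. Suppose a target is unevaluated. Let $x$ be the first unevaluated point on the path from the root to $x^*$, and let $y$ be its parent. Levels strictly decrease along this path, so $\|x^*-y\|\le2^{j(x)+2}$. By (6), $\|u-x^*\|\le3\rho$. Hence (5) gives $\kappa(x)\le c(x^*)\le c_K$.

Either $x$ or an earlier sibling, whose key is no larger, is in the queue. Since $\tau\ge c_K$, the algorithm cannot stop until every target is evaluated. From then on, $\tau=c_K$. This proves correctness. It also shows that every evaluated non-root point satisfies
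$$\kappa(x)\le c_K.\tag{7}$$

**Counting evaluations.** Fix a level $j$. Let $Z_j$ be the set of points of level exactly $j$, and put $r=2^{j+2}$. The set $Z_j$ is $r/4$-separated. Suppose $x\in Z_j$ satisfies (7) and has parent $y$. By (6),
$$c(y)\le c_K+b(r),\qquad\|u-y\|\le3\rho+\sqrt{8\rho r+r^2}\le7\rho+r,\qquad\|x-y\|\le r/2.$$

**Case 1: $r\ge\rho$.** All such $x$ lie within $8.5r$ of $u$, so they form a set of spread at most $68$. Their number is at most $\min(|Z_j|,\Lambda(T))\le\sqrt{\Lambda(T)|Z_j|}$.

**Case 2: $r<\rho$.** By (5), with the roles of $x$ and $y$ exchanged,
$$c(x)\le c_K+b(r)+\tfrac r2\cdot9\rho+\tfrac{r^2}8\le c_K+10\rho r.\tag{8}$$

Put $\eta=Tr/8$, and join two points of $Z_j$ if their distance is less than $\eta$. A point together with its neighbors has spread at most $T$. Greedy coloring therefore splits $Z_j$ into at most $\Lambda(T)$ classes, each $\eta$-separated. This partition does not depend on $q$.

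If (8) holds, fewer than $K$ points beat $x$ by more than $t=10\rho r$. Apply Theorem 2 in each class, with offsets $-\|x\|^2/2$ and the unconditioned law of $q$. By Cauchy–Schwarz over the classes, the expected number of points of $Z_j$ satisfying (8) is at most
$$4\sqrt{K\Lambda(T)|Z_j|}\,\exp\Big(\frac{640\rho\sqrt{\log N}}{\sigma T}\Big).$$

For every occupied finite level, $2^j$ lies between half the minimum distance and the diameter. There are thus at most $L$ such levels, and $\sum_j\sqrt{|Z_j|}\le\sqrt{NL}$. Adding the root proves the bound. Each evaluation needs $O(d)$ arithmetic operations and $O(1)$ heap operations.

**The ordinary search.** This search uses the key $\|q-y\|-r$ and compares it with the current $K$th distance. Let $r_K$ be the true $K$th neighbor distance. As in the correctness argument, it evaluates $x$ only if $\|q-y\|\le r_K+r$. When $r_K\le\rho$, this implies (7), and $q$ is regular with witness $u=q$. The same count applies.

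**Corollary 4.** Regularity fails with probability at most $N^{2-a^2/2}\le N^{-2}$, and always $V\le N$. Choose $T=640a(\log N)/k$. The exponential factor becomes $e^k$, and $\Lambda(T)\le(4T)^k$ gives the claim. ∎

### A.3 Proof for Theorem 5

Distance ties have probability zero. If they occur, break them by index, which Algorithm 1 can do because it evaluates every target. Put
$$H=K(1+\log N),\qquad J=\lceil8H^2/\varepsilon^2\rceil,\qquad R=\lceil4NH/\varepsilon^2\rceil.$$

**The estimator.** Draw $J$ independent uniform arrangements of $X$ on the cyclic positions $0,\dots,N-1$. In each of $R$ trials, choose a validation point, one of the arrangements and a starting position, uniformly and independently.

Reading the arrangement from that position gives a permutation. Let $Y_i$ be the marginal contribution of point $i$ along it, and let $\widehat\phi$ be the average of the $R$ vectors $Y$. Each permutation is uniform, so $\widehat\phi$ is unbiased.

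**Error.** Fix the validation set. Say that $i$ *enters* if fewer than $K$ of its predecessors are closer to the validation point. By locality, $|Y_i|\le\mathbf 1\{i\text{ enters}\}$.

A point of rank $r$ enters with probability $\min(K,r)/r$. Let $h_i$ be the average of this probability over the validation set. Then $\mathbb EY_i^2\le h_i$ and $\sum_ih_i\le H$.

Let $\psi_i$ be the mean of $Y_i$ over validation points and starting positions, for one random arrangement. Fix a validation point for which $i$ has rank $r$. Its $r$ nearest points cut the cycle into gaps whose lengths form a uniform composition of $N$ into $r$ positive parts. A gap length $G$ satisfies
$$\mathbb EG^2\le2\,\mathbb E\binom{G+1}2=2\,\frac{\binom{N+1}{r+1}}{\binom{N-1}{r-1}}\le\frac{2N^2}{r^2}.$$
The number of starting positions for which $i$ enters is the sum of the $\min(K,r)$ gaps preceding it. Minkowski's inequality, over these gaps and over the validation points, gives $\mathbb E\psi_i^2\le2h_i^2$.

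Given the arrangements, the trials are independent. Therefore $\operatorname{Var}\widehat\phi_i\le h_i/R+2h_i^2/J$, and
$$\mathbb E\|\widehat\phi-\phi\|_1\le\sqrt{NH/R}+H\sqrt{2/J}\le\varepsilon.$$

**Preprocessing.** For each arrangement and each $1\le j\le\lceil\log_2N\rceil$, define *$j$-blocks* as follows. If $2^{j+1}\le N$, they are the cyclic intervals of length $2^{j+1}$ starting at the multiples of $2^j$ below $N$. Otherwise the only $j$-block is $X$.

Build a tree on every block. For each $j$ the blocks have total size $O(N)$, so this costs $\widetilde O(JN\Lambda(12))$ evaluations. This is within the claimed bound, because $\Lambda(12)\le\sqrt{N\Lambda(T)}$.

**Running a trial.** Let $P_j$ be the first $\min(2^j,N)$ points of the permutation. The starting position determines a $j$-block $U_j\supseteq P_j$, and $|P_{j-1}|\ge|U_j|/4$.

Put $m=8K+\lceil32\log N\rceil$. If $|U_j|\le m$, retrieve all of $U_j$. Otherwise retrieve its $m$ nearest points by Algorithm 1. This search is exact on $\mathcal E$, since an $(N,\rho)$-regular query is $(m,\rho)$-regular for every subset of size at least $m$.

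If at least $K$ retrieved points lie in $P_{j-1}$, then every entering point of $P_j\setminus P_{j-1}$ has been retrieved. If not, retrieve all of $U_j$. Given the query and the set $U_j$, the subset $P_{j-1}$ is uniform among subsets of its size. Hoeffding's inequality for sampling without replacement bounds the probability of this fallback by $e^{-m/32}\le1/N$.

Finally, process the first point and all retrieved points in permutation order, maintaining the $K$ nearest. Every entering point is present, so this reproduces all nonzero contributions. The expected number of entering points is at most $H$.

The blocks are independent of the query, and passing to a subset increases neither $\Lambda$ nor $L$. Applying Theorem 3 to the $O(R\log N)$ searches completes the proof. ∎

### A.4 Proof for Theorem 6

The following lemma is in the spirit of lower bounds for adaptive sensing (Arias-Castro et al., 2013).

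**Lemma 8.** *Suppose an algorithm makes $m<d$ adaptive linear measurements of $g\sim\mathcal N(0,I_d)$ and outputs a coordinate $I$. For $h\ge1$,*
$$\Pr[g_I\ge h]\le(m+1)h^2e^{1-h^2/2}.$$

*Proof.* Fix the algorithm's coins, and append a measurement of $g_I$. Orthonormalize the directions, replacing a redundant direction by any new one. This gives orthonormal $w_1,\dots,w_{m+1}$, each determined by earlier outcomes. The outcomes are independent standard Gaussians, which we realize as the unit-time increments of a Brownian motion $W$.

Define the continuous martingales
$$Z_i(t)=\int_0^t(w_{\lceil s\rceil})_i\,dW_s,\qquad0\le t\le m+1.$$
Each has total quadratic variation at most $1$, and these variations sum to $m+1$. Since $e_I$ lies in the span of the directions, $g_I=Z_I(m+1)$.

Doob's inequality gives $\sum_i\Pr[\sup_tZ_i(t)\ge1/h]\le(m+1)h^2$. Once $Z_i$ reaches $1/h$, the exponential martingale inequality bounds its conditional probability of reaching $h$ by $e^{-(h-1/h)^2/2}\le e^{1-h^2/2}$. Summing over $i$ proves the lemma. ∎

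**The training set.** Put $\eta=(\log N)/M$. With orthonormal vectors $e_0$ and $e_{i,a}$, define
$$x_{i,a}=\eta\big((i-M/2)\,e_0+e_{i,a}\big),\qquad1\le i\le M,\quad1\le a\le B.$$
Call $i$ the *site* of this point. All points lie within $\log N$ of the origin. Distinct points have squared distance $\eta^2((i-i')^2+2)$, so the spread is $O(N)$.

Consider a subset with minimum distance $s$ and diameter at most $Ts$. If $s\le2\eta$, it occupies at most $2T+1$ sites. If $s>2\eta$, its $e_0$-coordinates are $s/\sqrt2$-separated, so it has at most $\sqrt2T+1$ points. Hence $\Lambda(T)\le3BT$.

For $q=g$, the nearest neighbor maximizes the score
$$g_{i,a}-\frac\eta2\Big(i-\frac M2-\frac{g_0}\eta\Big)^2.\tag{9}$$

**Part 1.** With probability $1-o(1)$, we have $|g_0/\eta|\le M/4$. In that event, the sites within $\sqrt M/\log N$ of $M/2+g_0/\eta$ contain at least $n_0=\sqrt{NB}/\log N$ points. At each of them, the quadratic penalty in (9) is at most $1/(2\log N)$.

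Choose $h$ with $e^{h^2/2}=n_0/\log N$, so that $h=\Theta(\sqrt{\log N})$. Given $g_0$, each of these points independently has score at least $h$ with probability
$$\Omega(e^{-h^2/2}/h)=\Omega(\sqrt{\log N}/n_0).$$
Thus, with probability $1-o(1)$, the winner has score at least $h$, and hence has $g_{i,a}\ge h$. By Lemma 8, an algorithm with $m$ measurements succeeds with probability at most
$$o(1)+O\Big(\frac{(m+1)\log^3N}{\sqrt{NB}}\Big).$$

**Part 2.** Let the validation features be $q_1,\dots,q_n$, where $n=\lceil N/\log^2N\rceil$. Condition on the labels, the algorithm's coins and all measurement outcomes. The $q_l$ remain independent, each being Gaussian on an affine subspace. Draw conditionally independent copies $q_l'$, and let $\phi'$ be their average Shapley vector. Then
$$\mathbb E\|\phi-\phi'\|_1\le2\,\mathbb E\|\widehat\phi-\phi\|_1.$$

Let $D_l$ be the difference between the Shapley vectors for $q_l$ and $q'_l$. These differences are conditionally independent and symmetric. For independent uniform signs, $\mathbb E|\sum_l\pm t_l|\ge\max_l|t_l|$. Therefore
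$$2n\,\mathbb E\|\widehat\phi-\phi\|_1\ge\mathbb E\sum_{x\in X}\max_l|D_l(x)|.\tag{10}$$

Call $l$ *good* if $q_l$ and $q'_l$ have different nearest neighbors, and the three nearest neighbors of $q_l$ have labels $1,0,0$, in that order. Let $x$ be the nearest neighbor of such a $q_l$. Apart from the common term $-1/(CN)$, formula (1) gives $x$ a value of at least $2/3$ for $q_l$ and at most $1/2$ for $q'_l$. Thus $D_l(x)\ge1/6$.

*Many indices are good.* The label pattern has probability $1/8$. Put $m=\sqrt{NB}/\log^4N$. At most $N/\log^3N=o(n)$ validation points receive more than $m$ measurements.

For a fixed $l$, consider the following search algorithm for $q_l$. It simulates the labels, the other validation points and the given algorithm, and aborts before exceeding $m$ measurements of $q_l$. It then samples $q'_l$ and outputs the nearest neighbor of $q'_l$. By Part 1, it succeeds with probability $o(1)$, uniformly in $l$. Hence the expected number of good indices is $(1/8-o(1))n$.

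*Most nearest neighbors are distinct.* Extend (9) to all sites $i\in\mathbb Z$, using additional independent Gaussians, and let $I^*$ be the winner. When $|g_0/\eta|\le M/4$, the penalties at the added sites are at least $(M\log N)/32$ and grow quadratically. A union bound shows that, with probability $1-o(1)$, no added point has positive score. Since the true winner has score at least $h>0$ with probability $1-o(1)$, it equals $I^*$ with probability $1-o(1)$.

By translation invariance, the conditional probability that site $i$ wins has the form $\pi(M/2+g_0/\eta-i)$. The integer translates of $\pi$ sum to $1$, so $\int\pi=1$. The density of $g_0/\eta$ is at most $\eta$. By symmetry within a site, each point therefore equals $I^*$ with probability at most $\eta/B=(\log N)/N$. A given validation point shares its extended winner with another one with probability at most $n(\log N)/N=o(1)$.

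Good indices thus contribute at least $(1/8-o(1))n$ distinct nearest neighbors in expectation. By (10),
$$\mathbb E\|\widehat\phi-\phi\|_1\ge\frac1{96}-o(1),$$
which exceeds $1/100$ for large $N$. ∎

**Necessity of smoothness.** Take $x_i=(\cos(2\pi i/N),\ \sin(2\pi i/N),\ e_i/N)$ and $q=(0,0,g)$ with $g\sim\mathcal N(0,I_N)$. This set has constant doubling dimension, and the nearest neighbor maximizes $g_i$. Choose $h$ with $e^{h^2/2}=N/\log N$. Then $\max_ig_i\ge h$ with probability $1-o(1)$. By Lemma 8, any algorithm making $o(N/\log^2N)$ measurements succeeds with probability $o(1)$.
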